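# Start-Up Costs and the Limits of Contextual Learning for Unit Commitment

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lee, Tekin, van der Schaar and Lee bound the regret of contextual learning for unit commitment, with $J$ units and $d$-dimensional Lipschitz contexts, by $O(T^{(d+3J+1)/(d+3J+2)})$. Their benchmark makes the best myopic decision from the learner's own state. We study how far this bound can be improved. Let $\alpha=(d+1)/(d+2)$. For strictly convex quadratic fuel costs, we give an algorithm with regret $O(T^\alpha)$. If start-up costs are positive, its regret is also $O(T^{d/(d+2)}+\Lambda^\alpha)$, where $\Lambda$ counts the swings of the context beyond a small fixed size. Both terms are necessary already for one unit, and the first vanishes for fixed-output units. For fleets of fixed-output units that are worth starting, with constant start-up costs and no reserve or ramp constraints, the minimax regret jumps from $O(1)$ to $\Theta(T^\alpha)$ when the context diameter crosses an explicit threshold. However, these gains conflict with the operating objective. Already for one unit, every algorithm with worst-case regret $o(T^\alpha/\log^2T)$ fails to approach the optimal average cost on some instance where the myopic benchmark is optimal.**

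***Index Terms*—Contextual learning, unit commitment, minimax regret, start-up costs, hysteresis.**

## I. Introduction

Unit commitment (UC) decides which thermal generators run, and at what output, before the load and the renewable production are known. Lee *et al.* [1] proposed learning these decisions online from a context such as the weather. Their algorithm, AP-CLUC, has the regret bound $O(T^{(d+3J+1)/(d+3J+2)})$, and they interpret sublinear regret as optimality of the long-run average cost. They give no lower bound.

One might expect the correct exponent to be $\alpha=(d+1)/(d+2)$. This is the familiar exponent for Lipschitz contexts [2], [3], where faster rates for discrete decisions usually require a margin condition. However, the benchmark of [1] starts every period from the state that the learner has reached. Start-up costs make the best decision depend on that state, an effect known as hysteresis [4]. A learner can therefore move to a state in which its next decisions are easy. We quantify what this gains and what it costs.

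When regret is measured against a fixed action, switching costs can make learning harder [5], [6]. Here they make it easier. Regret bounds independent of the horizon are known given extra information about the optimal reward [7], or against a satisficing level [8]. We use neither.

The closest conceptual result is due to Arora *et al.* [9]. They construct utilities for which regret at the learner's own history and policy regret cannot both be sublinear, even if the utilities are known. Our conflict is statistical. On the instances where we measure the operating cost, an informed operator has zero regret and zero excess cost. The conflict appears only when a learner tries to beat the exponent $\alpha$.

TABLE I
COMPARISON OF REGRET BOUNDS

| Result | Setting | Regret |
|---|---|---|
| [1] | General fleet | $O(T^{(d+3J+1)/(d+3J+2)})$ |
| Theorem 1 | Strictly convex fuel costs | $O(T^\alpha)$ |
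| Theorem 1 | Also positive start-up costs, $\Lambda$ swings | $O(T^{d/(d+2)}+\Lambda^\alpha)$ |
| Corollary 1 | Regular fixed-output units, no reserve | $O(1)$ below a threshold, $\Theta(T^\alpha)$ above it |
| Theorem 4 | One regular unit, no reserve, positive start-up cost, worst-case excess cost $o(T)$ on steady instances | $\Omega(T^\alpha/\log^2T)$ |

Steady instances and regular units are defined in Sections III and V. Our contributions are the following.

- We give an algorithm whose regret from on/off decisions is governed by the number of context swings. It allows ramp, reserve and minimum up/down constraints, and needs no margin condition.
- For one regular unit without reserve, we prove lower bounds that match up to constants, unless the minimum down time is very long. For regular fleets without reserve, we locate the threshold exactly.
- We prove that, already for one unit, any polynomial improvement on $T^\alpha$ forces a nonvanishing excess average cost on some instance.

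Sections II and III describe the model and the performance criteria. Section IV presents the algorithm, Section V the lower bounds, and Section VI concludes.

## II. System Model

We use the model of [1] with zero scheduling lead time, as in its analysis. In period $t=1,2,\dots$, the operator chooses an action $a_t=(u_t,p_t)$, consisting of a commitment $u_t\in\{0,1\}^J$ and a dispatch $p_t\in\mathcal P(u_t)$. With $q(p)=\sum_jp_j$ and spinning reserve requirement $SR\ge0$,

$$\mathcal P(u)=\Big\{p:\ u_jp_j^{\min}\le p_j\le u_jp_j^{\max}\ \ \forall j,\quad q(p)\le\sum_ju_jp_j^{\max}-SR\Big\}.$$

We call $u$ *admissible* if $\mathcal P(u)\neq\emptyset$.

The output of unit $j$ may change by at most $RR_j>0$ per period. Once started, the unit stays on for at least $MUT_j\ge1$ periods. Once stopped, it stays off for at least $MDT_j\ge1$ periods. Let $\mathcal A_t$ be the resulting feasible set. We assume $p_0\in\mathcal P(u_0)$, so repeating the last action is always feasible.

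A fleet is *ramp-free* if $RR_j\ge p_j^{\max}$ for all $j$. A unit has *fixed output* if $p_j^{\min}=p_j^{\max}$. We write

$$Q=\sum_jp_j^{\max},\qquad m=\min_j(MUT_j+MDT_j).$$

Before acting, the operator observes a context $x_t\in[0,1]^d$, $d\ge1$, which may depend arbitrarily on the past. After acting, it observes the net load $\omega_t$, that is, demand minus renewable output. The net load is bounded. Given everything observed or chosen before it, its distribution function is $F_{x_t}$. Distances between contexts are in the sup norm.

*Assumption 1:* For some $L>0$ and all $x,x'$, we have $\sup_y|F_x(y)-F_{x'}(y)|\le L\|x-x'\|$.

This follows from Assumption 1 of [1]. An *instance* is such a family $(F_x)$ together with a rule that generates the contexts.

A running unit has fuel cost $h_j(p)=C_j^{(0)}+C_j^{(1)}p+C_j^{(2)}p^2$ with nonnegative coefficients. We assume $C_j^{(2)}>0$ unless the unit has fixed output. Starting unit $j$ costs a known bounded amount, at least $S_j\ge0$, which may depend on its down time. Let $s_t(u)$ be the total start-up cost of choosing $u$ in period $t$.

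Load shedding and curtailment have prices $LSP,PCP>0$. Put $\lambda=LSP+PCP$. The expected cost of an action is

$$c_t(u,p)=\sum_ju_jh_j(p_j)+s_t(u)+\Phi_{x_t}(q(p)),\tag{1}$$

where $\Phi_x(q)=\mathbb E_{\omega\sim F_x}[LSP(\omega-q)^++PCP(q-\omega)^+]$. This function is convex, and

$$\Phi_x(q)-\Phi_x(q')=\int_{q'}^q(\lambda F_x(y)-LSP)\,dy.\tag{2}$$

Positive constants $c,C$ may depend on $d$, $L$, the diameter $\eta$ introduced below, the prices and the unit data. They never depend on $T$, $\Lambda$ or the instance. In Theorems 1–3 and Corollary 2, they also do not depend on the minimum up and down times.

## III. Unit Commitment Problem

The regret of [1, eq. (12)] is

$$R(T)=\mathbb E\sum_{t\le T}r_t,\qquad r_t=c_t(a_t)-\min_{a\in\mathcal A_t}c_t(a)\ge0.\tag{3}$$

The objective of [1, eq. (10)] is the long-run average cost. We compare the two criteria on instances where looking ahead has no value. For convex $\Phi$ and admissible $u$, define

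$$\psi_\Phi(u)=\min_{p\in\mathcal P(u)}\Big[\sum_ju_jh_j(p_j)+\Phi(q(p))\Big],\qquad \psi_x=\psi_{\Phi_x}.$$

For a ramp-free fleet, an instance is *steady* if the initial commitment $u_0$ is the unique minimizer of $\psi_{x_t}$ in every period. The informed myopic policy then keeps $u_0$ and pays $\psi_{x_t}(u_0)$, and no action costs less. The *excess cost* of a learner on a steady instance is

$$X(T)=\mathbb E\sum_{t\le T}\big[c_t(a_t)-\psi_{x_t}(u_0)\big].$$

The *swing count* $\Lambda_\eta(T)$ is the least number of intervals into which $\{1,\dots,T\}$ can be divided so that the contexts in each interval have diameter at most $\eta$. Movement within such an interval is unrestricted. Finally, let $\theta=\min\{1,\min_jRR_j/p_j^{\max}\}$ and

$$\eta^*=\begin{cases}\displaystyle\min_j\frac{S_j}{\lambda Lp_j^{\max}}&\text{for a ramp-free fleet},\\[3mm] \displaystyle\frac{\theta\min_jS_j}{\lambda LQ}&\text{otherwise.}\end{cases}\tag{4}$$

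## IV. Eager-Switching Contextual Learning

### A. Why Early Switching Reduces Regret

Consider one fixed-output unit with start-up cost $S$, and let $g$ be the expected one-period saving from running it. A running unit should stop when $g<0$. An idle unit should start when $g>S$.

Suppose the unit is running and $g$ is too close to zero for its sign to be known. Keeping the unit on risks a small regret in every period. Stopping it risks that regret once, after which staying off is myopically correct by a margin of about $S$. The next hard decision arises only after a substantial move of the context. Our algorithm, ES-CLUC, exploits this by giving a small bonus to every change of commitment.

### B. Algorithm Description of ES-CLUC

A level-$l$ cube is a dyadic subcube of $[0,1]^d$ with side $2^{-l}$. The adaptive partition follows [1], [10], and the use of a parent's data follows the experience reuse of [1]. We partition only the contexts and estimate only the net load distribution. A *switch* is a period with $u_t\ne u_{t-1}$.

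**Algorithm 1: ES-CLUC.**

1. Activate $[0,1]^d$, attach any boundedly supported distribution to it, and set $k=1$. In each period $t$, perform steps 2–5.
2. Find the active cube $B$ containing $x_t$, and let $\hat F_t$ be its attached distribution function. Define $\hat c_t$ by (1) with $\hat F_t$ in place of $F_{x_t}$.
3. Choose $a_t\in\mathcal A_t$ minimizing
$$\hat c_t(u,p)-\lambda Q\,k^{-1/(d+2)}\,\mathbb I\{u\ne u_{t-1}\}.$$
4. If $t$ is a switch, increase $k$ by one.
5. Store $\omega_t$ in $B$. If $B$ has level $l$ and now holds $4^l$ observations, replace it by its $2^d$ children. Each child starts with an empty store, and the empirical distribution of those $4^l$ observations is attached to it.

The algorithm does not use $T$, $L$, $\eta$ or the swing count.

### C. Regret Bound for ES-CLUC

Let $e_t=\sup_y|\hat F_t(y)-F_{x_t}(y)|$, and let $N$ be the number of switches up to $T$. The first lemma controls the estimation errors at all scales at once.

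*Lemma 1:* There is a random variable $W$, with $\mathbb EW^{d+2}$ bounded in terms of $d$ and $L$ only, such that

$$\#\{t:e_t>b\}\le Wb^{-(d+2)}\quad\text{for all }b>0.$$

*Proof:* See Appendix A. ■

The second lemma shows that switches must be paid for by context swings or by regret.

*Lemma 2:* On every trajectory of every algorithm, $N\le J(3+2T/m)$. If $0<\eta<\eta^*$, then also

$$N\le C\Big(\Lambda_\eta(T)+\sum_{t\le T}r_t\Big).$$

*Proof:* See Appendix B. ■

Let $\kappa=\sum_j\lambda^2/(4C_j^{(2)})$, where the sum omits the fixed-output units.

*Theorem 1:* On every instance, ES-CLUC satisfies

$$R(T)\le C_0\big[\kappa T^{d/(d+2)}+\lambda Q(1+\mathbb EN)^\alpha\big],\tag{5}$$

where $C_0$ depends only on $d$ and $L$. In particular, $R(T)=O(T^\alpha)$. If $0<\eta<\eta^*$, then

$$R(T)\le C\Big[\kappa T^{d/(d+2)}+\min\{\mathbb E\Lambda_\eta(T),\,1+T/m\}^\alpha\Big].\tag{6}$$

*Proof:* See Appendix C. ■

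For $d=3$ and $J=4$, the sizes used in the main simulations of [1], the exponent falls from $16/17$ to $4/5$. It falls to $3/5$ when the swing count is $O(T^{3/4})$. For fixed-output fleets $\kappa=0$, so a bounded swing count gives bounded regret.

### D. Computational Complexity of ES-CLUC

Finding the active cube takes $O(d\log t)$ operations. Step 3 requires one convex dispatch problem for the current commitment, and one single-period mixed-integer UC problem that excludes it. The latter has the same form as the problem solved by the benchmark. No grid of outputs is needed.

## V. Lower Bounds

### A. Setup

All lower bounds allow randomized algorithms. They use deterministic context sequences, which the regret bound of [1] covers, and two-point net load distributions, which satisfy its Assumption 1.

When one unit is singled out, we drop its index and write $\underline p=p^{\min}$ and $\bar p=p^{\max}$. The unit is *regular* if:

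- $\underline p>0$, $RR\ge\bar p$, and its start-up cost is a constant $S$;
- it is most efficient at full load, meaning that $h(p)/p$ is minimized over $[\underline p,\bar p]$ at $\bar p$;
- it is worth starting, meaning that $h(\bar p)+S<LSP\,\bar p$.

A regular unit is *flexible* if also $\underline p<\bar p$ and $h(\underline p)+S<LSP\,\underline p$. The unit in Table II of [1], with $S=1140$ and the prices used there, is flexible. In single-unit statements, the unit is initially on and has served its minimum up time.

### B. Minimax Regret

*Theorem 2:* Let $SR=0$. Suppose that some regular unit satisfies $S/(\lambda L\bar p)<\eta\le1$, and put $m'=MUT+MDT$ for that unit. Let $\Lambda\ge3$ and $T>m'$ be integers. For every algorithm there is an instance, whose contexts lie in $[0,\eta]^d$ and form at most $\Lambda$ constant runs, with

$$R(T)\ge c\min\{\Lambda,T/m'\}^\alpha.$$

*Theorem 3:* Consider one flexible unit with $SR=0$, and let $0<\eta\le1$. For every algorithm and every $T$ there is an instance with contexts in $[0,\eta]^d$ and

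$$R(T)\ge c\min\{T^{d/(d+2)},T/MDT\}.$$

*Proof of Theorems 2 and 3:* See Appendix D. ■

Contexts in $[0,\eta]^d$ have $\Lambda_\eta(T)=1$. Combining these theorems with Theorem 1 therefore gives the following corollaries.

*Corollary 1:* Suppose that $SR=0$ and all units are regular, and let $0<\eta\le1$. The minimax regret over instances with contexts in $[0,\eta]^d$ is

- $\Theta(T^\alpha)$ if $\eta>\eta^*$;
- $O(T^{d/(d+2)})$ if $\eta<\eta^*$;
- $O(1)$ if $\eta<\eta^*$ and all units have fixed output.

*Corollary 2:* Consider one regular unit with $SR=0$. Let $0<\eta<\eta^*<1$, $\Lambda\ge3$ and $T>m$, and consider the instances with $\Lambda_\eta(T)\le\Lambda$. If the unit has fixed output, the minimax regret is $\Theta(\min\{\Lambda,T/m\}^\alpha)$. If it is flexible and $MDT\le T^{2/(d+2)}$, the minimax regret is

$$\Theta\big(T^{d/(d+2)}+\min\{\Lambda,T/m\}^\alpha\big).$$

### C. Impact on the Operating Cost

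ES-CLUC may stop a useful unit to avoid hard decisions. The next theorem shows that no algorithm obtains a polynomial improvement on $T^\alpha$ without such losses.

*Theorem 4:* Consider one regular unit with $S>0$ and $SR=0$. Let $0<\eta\le1$, and restrict the contexts to $[0,\eta]^d$.

(a) For all sufficiently large $T$, every algorithm has either a steady instance with $X(T)\ge cT$, or an instance with $R(T)\ge cT^\alpha/\log^2T$.

(b) Suppose that an algorithm does not depend on $T$ and has worst-case regret $o(T^\alpha/\log^2T)$. Then there is one steady instance on which $\limsup_{T\to\infty}X(T)/T\ge c$.

*Proof:* See Appendix E. ■

Part (b) applies to ES-CLUC when $\eta<\eta^*$. Thus even uniformly bounded regret in the sense of (3) does not imply an optimal long-run cost. ES-CLUC identifies the minimax value of (3), but we do not recommend it for operation.

The exponent in Theorem 4 is exact, as reversing the sign of the bonus shows. Fix $T\ge2$. For $t\ge2$, let $l_t$ be the level of the cube whose data define $\hat F_t$. Put $\bar e_1=1$ and

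$$\bar e_t=2^{-l_t}\big(L+\sqrt{(d+2)\log T}\big).$$

The *cautious rule* is Algorithm 1 with step 3 minimizing $\hat c_t(u,p)+\lambda Q\bar e_t\,\mathbb I\{u\ne u_{t-1}\}$.

*Proposition 1:* For a ramp-free fleet, the cautious rule has $R(T)\le CT^\alpha\sqrt{\log T}$ on every instance, and $X(T)\le C(1+\kappa T^{d/(d+2)})$ on every steady instance.

*Proof:* See Appendix F. ■

## VI. Conclusion and Future Work

The regret exponent of [1] can be lowered to $(d+1)/(d+2)$, whatever the number of units. With start-up costs and few context swings the regret can be much smaller, and even bounded. Already for one unit, however, a smaller exponent is incompatible with an optimal long-run cost on all steady instances.

We have not determined the regret at $\eta=\eta^*$, the sharp threshold under binding ramp limits, or the correct power of the logarithm in Theorem 4. It would also be useful to have lower bounds for contexts consisting only of past loads.

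## Appendix A: Proof of Lemma 1

Give each level-$l$ cube $B$ its own list of $4^l$ uniform random variables on $[0,1]$, all independent. We may generate $\omega_t$ as $F_{x_t}^{-1}(U)$, where $U$ is the next unused entry of the active cube.

Let $D_B$ be the sup distance between the empirical distribution function of the full list of $B$ and the uniform distribution function. The Dvoretzky–Kiefer–Wolfowitz inequality [11] gives $\Pr(2^lD_B>z)\le2e^{-2z^2}$. Hence the independent variables $Y_B=L+2^lD_B$ have each moment bounded uniformly in $B$.

Suppose $\hat F_t$ is built from the data of $B$. An observation made at $x_s\in B$ satisfies $\omega_s\le y$ exactly when its uniform variable is at most $F_{x_s}(y)$. Since $|F_{x_s}(y)-F_{x_t}(y)|\le L2^{-l}$, we obtain

$$e_t\le L2^{-l}+D_B=2^{-l}Y_B.\tag{7}$$

The data of $B$ serve at most $2^d4^{l+1}$ periods, and only period 1 uses no data.

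Let $M_l$ be the average of $Y_B^{d+3}$ over the $2^{ld}$ cubes of level $l$, and let $M=\sup_lM_l$. By the Marcinkiewicz–Zygmund inequality, an average of $n$ centered i.i.d. variables has $L^r$ norm at most $C_rn^{-1/2}$ times that of one variable, for $r\ge2$. Therefore

$$\|M\|_{d+2}\le\sup_l\mathbb EM_l+\sum_l\|M_l-\mathbb EM_l\|_{d+2}\le C(d,L).$$

For $b\le1$, Markov's inequality within each level gives

$$\#\{t:e_t>b\}\le1+2^{d+2}\sum_{l\ge0}2^{l(d+2)}\min\{1,M(2^lb)^{-(d+3)}\}.$$

The terms of the sum with $2^l\le1/b$ add up to at most $2b^{-(d+2)}$, and the others to at most $2Mb^{-(d+2)}$. For $b>1$ the count is zero. Take $W=1+2^{d+3}(1+M)$. ■

## Appendix B: Proof of Lemma 2

Successive starts of a unit are at least $m$ periods apart. Each unit therefore starts at most $1+T/m$ times and stops at most $2+T/m$ times. This gives the first bound.

The second bound uses a potential argument, in the spirit of hysteresis switching in adaptive control [12]. The sharp value of $\eta^*$ rests on an exchange inequality.

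*Lemma 3:* Let $\Phi^0,\Phi^1$ be convex on $[0,Q]$, with $\Phi^1-\Phi^0$ being $\zeta$-Lipschitz. Write $\psi^i=\psi_{\Phi^i}$. For admissible $u,u'$,

$$|(\psi^1-\psi^0)(u')-(\psi^1-\psi^0)(u)|\le\zeta\sum_jp_j^{\max}|u'_j-u_j|.$$

*Proof:* Adding a unit preserves admissibility. Passing through the union of the two commitments, we may assume that $u'$ is $u$ with one unit $j$ added. By the symmetry between $\Phi^0$ and $\Phi^1$, it suffices to show

$$\psi^1(u')+\psi^0(u)\le\psi^0(u')+\psi^1(u)+\zeta p_j^{\max}.\tag{8}$$

Let $G(q)$ be the least fuel cost at which the units of $u$ produce $q$, ignoring reserve. It is convex on an interval. Put $q_r=\sum_iu_ip_i^{\max}-SR$.

Let $q\le q_r$ be the total output of an optimizer of $\psi^1(u)$. In an optimizer of $\psi^0(u')$, let the units of $u$ produce $q'$ and let unit $j$ produce $y$. Then $z=q'+y\le q_r+p_j^{\max}$.

Let $\tilde q$ be the point of $[z-p_j^{\max},z]$ nearest to $q$, and put $v=z-\tilde q\in[0,p_j^{\max}]$. This interval contains $q'$, so $\tilde q$ lies between $q$ and $q'$. Also $\tilde q\le\max\{q,z-p_j^{\max}\}\le q_r$.

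Use the output $\tilde q$ for $\psi^0(u)$. For $\psi^1(u')$, let the units of $u$ produce $q+q'-\tilde q$ and let unit $j$ produce $y$. The total is then $q+v\le q_r+p_j^{\max}$, so both choices are feasible. By convexity of $G$, the combined fuel cost does not increase. The remaining costs change by

$$[\Phi^1(q+v)-\Phi^1(q)]-[\Phi^0(\tilde q+v)-\Phi^0(\tilde q)].$$

If $\tilde q<q$, then $v=0$ and this is zero. Otherwise, convexity makes the second bracket at least $\Phi^0(q+v)-\Phi^0(q)$, so the change is at most $\zeta v$. This proves (8). ■

Fix an interval $I$ of periods whose contexts have diameter at most $\eta$. Put $\zeta=\lambda L\eta/2$ and

$$\Phi^0(q)=\int_0^q\Big(\lambda\min_{t\in I}F_{x_t}(y)+\zeta-LSP\Big)dy.$$

This function is convex. By (2) and Assumption 1, $\Phi_{x_t}-\Phi^0$ is $\zeta$-Lipschitz for every $t\in I$. With $H(u)=\frac12\sum_jS_ju_j$, we also have

$$s_t(u_t)\ge H(u_t)-H(u_{t-1})+\tfrac12\sum_jS_j|u_{t,j}-u_{t-1,j}|.\tag{9}$$

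We will find a potential $V_t$, bounded in absolute value by a constant, and a constant $\delta>0$ such that

$$V_t-V_{t-1}+\delta\,\mathbb I\{t\text{ is a switch}\}\le r_t\qquad(t\in I).\tag{10}$$

Summing (10) over $I$, and then over the $\Lambda_\eta(T)$ intervals, proves the lemma.

*Ramp-free fleets.* Every dispatch in $\mathcal P(u_{t-1})$ is feasible in period $t$. Hence

$$\psi_{x_t}(u_t)+s_t(u_t)\le c_t(a_t)\le\psi_{x_t}(u_{t-1})+r_t.$$

Lemma 3 and (9) give (10) with $V_t=\psi^0(u_t)+H(u_t)$ and $\delta=\min_j(S_j/2-\zeta p_j^{\max})$. This is positive by (4).

*Other fleets.* Define

$$\Delta_t=\sum_ju_{t,j}h_j(p_{t,j})+\Phi^0(q(p_t))-\psi^0(u_t)\ge0,\qquad \tilde\Delta_t=\max\{\Delta_t,\zeta Q/\theta\}.$$

It is feasible to keep $u_{t-1}$ and move a fraction $\theta$ of the way from $p_{t-1}$ to an optimizer of $\psi^0(u_{t-1})$. Comparing $a_t$ with this action and using convexity,

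$$\begin{aligned}\psi^0(u_t)+\Delta_t+s_t(u_t)&\le\psi^0(u_{t-1})+(1-\theta)\Delta_{t-1}+\zeta Q+r_t\\&\le\psi^0(u_{t-1})+\tilde\Delta_{t-1}+r_t.\end{aligned}$$

Without a switch, this implies $\tilde\Delta_t\le\tilde\Delta_{t-1}+r_t$. At a switch, use (9) and $\tilde\Delta_t\le\Delta_t+\zeta Q/\theta$. In both cases (10) holds with $V_t=\psi^0(u_t)+H(u_t)+\tilde\Delta_t$ and $\delta=\frac12\min_jS_j-\zeta Q/\theta$. This is again positive by (4). ■

## Appendix C: Proof of Theorem 1

Let $a^*=(u^*,p^*)$ minimize $c_t$ over $\mathcal A_t$, and let $b_t=k^{-1/(d+2)}$ be the value used in step 3. By (2), for any two actions,

$$|(c_t-\hat c_t)(u,p)-(c_t-\hat c_t)(u',p')|\le\lambda e_t|q(p)-q(p')|\le\lambda Qe_t.\tag{11}$$

We distinguish three cases.

- If $t$ is a switch, then $\hat c_t(a_t)\le\hat c_t(a^*)+\lambda Qb_t$. Hence $r_t\le\lambda Q(e_t+b_t)$.
- If $u_t=u_{t-1}\ne u^*$, then $\hat c_t(a_t)\le\hat c_t(a^*)-\lambda Qb_t$. Hence $r_t\le\lambda Q(e_t-b_t)$.
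- If $u_t=u_{t-1}=u^*$, then $p_t$ minimizes $\hat c_t(u_t,\cdot)$ over a convex set containing $p^*$. With $v=p_t-p^*$, strong convexity gives $\hat c_t(a^*)-\hat c_t(a_t)\ge\sum_jC_j^{(2)}v_j^2$. Since $v_j=0$ for fixed-output units, (11) yields

$$r_t\le\sum_j\big(\lambda e_t|v_j|-C_j^{(2)}v_j^2\big)\le\kappa e_t^2.\tag{12}$$

In every case,

$$r_t\le\kappa e_t^2+\lambda Q(e_t-b_t)^++2\lambda Qb_t\,\mathbb I\{t\text{ is a switch}\}.$$

We sum the three terms separately. By Lemma 1,

$$\sum_{t\le T}e_t^2\le\int_0^\infty2b\min\{T,Wb^{-(d+2)}\}\,db\le(1+2W)T^{d/(d+2)},\tag{13}$$

where the integral is split at $T^{-1/(d+2)}$. Since $b_t\ge\underline b=(N+1)^{-1/(d+2)}$,

$$\sum_{t\le T}(e_t-b_t)^+\le\int_{\underline b}^\infty Wb^{-(d+2)}\,db\le W(N+1)^\alpha.$$

The sum of $b_t$ over the switches is $\sum_{k\le N}k^{-1/(d+2)}\le N^\alpha/\alpha$.

Hölder's inequality gives $\mathbb E[W(N+1)^\alpha]\le\|W\|_{d+2}(1+\mathbb EN)^\alpha$, and Jensen's inequality gives $\mathbb EN^\alpha\le(\mathbb EN)^\alpha$. This proves (5). Since $N\le T$, it follows that $R(T)=O(T^\alpha)$.

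Substituting the first bound of Lemma 2 into (5) gives (6) with $1+T/m$ in place of the minimum. Substituting the second, and using $\Lambda_\eta\ge1$, gives

$$R(T)\le C\big[\kappa T^{d/(d+2)}+(\mathbb E\Lambda_\eta(T))^\alpha+R(T)^\alpha\big].$$

The regret is finite, and $CR^\alpha\le R/2+C'$ because $\alpha<1$. Rearranging completes the proof. ■

## Appendix D: Proofs of Theorems 2 and 3

The net load will take two values, the larger with probability $\mu(x)$. Assumption 1 then says that $\mu$ is $L$-Lipschitz. It suffices to check this on the contexts used, since a Lipschitz function extends with the same constant and can be clipped to $[0,1]$. We begin with a standard application of Assouad's method [13].

*Lemma 4:* Fix $\bar\mu\in(0,1)$, $w\in(0,1]$ and $\gamma>0$. There is $c_0\in(0,\gamma]$ with the following property. Given $n\ge1$, put $\epsilon=c_0n^{-1/(d+2)}$. On the grid of spacing $2\epsilon/L$ in $[0,w]^d$, set $\mu(z)=\bar\mu+\sigma_z\epsilon$, with independent uniform signs $\sigma_z$. Let $n$ fixed *test periods* visit the grid cyclically, and let the other periods have distributions that do not depend on the signs. Then any guess of $\sigma_{x_t}$ made at the start of a test period is wrong with probability at least $1/4$.

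*Proof:* Take $c_0\le\frac12\min\{\bar\mu,1-\bar\mu\}$. The grid has $K\ge(Lw/2\epsilon)^d$ points, and the current point has been visited at most $n/K$ times before. The Kullback–Leibler divergence between the laws of the past under its two signs, with the other signs fixed, is therefore at most

$$\frac nK\cdot\frac{16\epsilon^2}{\bar\mu(1-\bar\mu)}\le\frac{16c_0^{d+2}}{\bar\mu(1-\bar\mu)}\Big(\frac2{Lw}\Big)^d.$$

For small $c_0$ this is at most $1/2$. Pinsker's inequality bounds the total variation distance by $1/2$, which gives the claim. ■

*Proof of Theorem 2.* Let $\omega\in\{0,Q\}$. By (2), $\Phi_x$ is affine on $[0,Q]$ with slope $PCP-\lambda\mu(x)$. Since $SR=0$, both the cost and the feasible set separate over the units. Thus $r_t$ is at least the regret of the chosen unit alone.

Put $\mu_0=(PCP+h(\bar p)/\bar p)/\lambda$. Apart from start-up costs, running the unit at output $p$ saves

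$$g(p)=(\lambda\mu-PCP)p-h(p)\le\lambda(\mu-\mu_0)p,\quad\text{with equality at }p=\bar p.\tag{14}$$

Regularity gives $0<\mu_0\le\mu_0+S/(\lambda\bar p)<1$. Choose $w,\gamma>0$ such that

$$\mu^\circ=\mu_0+\frac S{\lambda\bar p}+\gamma<1,\qquad \frac S{\lambda\bar p}+2\gamma\le L(\eta-w).$$

Let $x^\circ=(\eta,\dots,\eta)$ and $\mu(x^\circ)=\mu^\circ$. Use Lemma 4 with $\bar\mu=\mu_0$ and

$$n=\min\Big\{\Big\lfloor\frac{\Lambda-1}2\Big\rfloor,\Big\lfloor\frac T{m'+1}\Big\rfloor\Big\}\ge\frac14\min\{\Lambda,T/m'\}.$$

The resulting $\mu$ is $L$-Lipschitz. The context sequence has $n$ cycles, each consisting of $m'$ periods at $x^\circ$ followed by one test period. Any remaining periods are at $x^\circ$. There are at most $2n+1\le\Lambda$ constant runs. Read the decision in a test period as the guess $+$ if the unit is on, and $-$ if it is off.

Consider one cycle. If in some period at $x^\circ$ the unit is off although it could be on, (14) gives regret at least $\lambda\bar p\gamma\ge\lambda\underline p\epsilon$. Otherwise the unit is on by the $MDT$-th period of the cycle and stays on. It then enters the test period free to continue or stop, and by (14) a wrong guess costs at least $\lambda\underline p\epsilon$.

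Hence every cycle with a wrong guess has regret at least $\lambda\underline p\epsilon$. The regret averaged over the signs is at least $n\lambda\underline p\epsilon/4=cn^\alpha$, and some choice of signs attains at least this average. ■

*Proof of Theorem 3.* Let $\omega\in\{\underline p,\bar p\}$, $p_c=(\underline p+\bar p)/2$ and $\bar\mu=(PCP+h'(p_c))/\lambda$. Regularity gives $0\le h'(p_c)\le h'(\bar p)\le h(\bar p)/\bar p<LSP$, so $\bar\mu\in(0,1)$. Use Lemma 4 with $n=T$, $w=\eta$ and $\gamma=C^{(2)}(\bar p-\underline p)/\lambda$.

The best output of a running unit is $p^*=p_c+\sigma_{x_t}\lambda\epsilon/(2C^{(2)})$, and output $p_t$ has regret at least $C^{(2)}(p_t-p^*)^2$. Guess $+$ exactly when $p_t\ge p_c$. A wrong guess while the unit is on costs at least $\lambda^2\epsilon^2/(4C^{(2)})$.

Being off when the unit could be on costs at least $g_0=LSP\,\underline p-h(\underline p)-S>0$. An off spell of length $\ell$ contains $\max\{1,\ell-MDT+1\}\ge\ell/MDT$ such periods. The total regret is therefore at least the number of wrong guesses times

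$$\min\{\lambda^2\epsilon^2/(4C^{(2)}),\ g_0/MDT\}.$$

The expected number of wrong guesses is at least $T/4$, which proves the theorem. ■

## Appendix E: Proof of Theorem 4

The learner must distinguish instances with $\mu>\mu_0$ everywhere from instances with $\mu<\mu_0$ at many contexts. We make this hard by moment matching, as Juditsky and Nemirovski [14] do for tests of positivity. Chebyshev polynomials are used for a similar purpose in [15].

*Lemma 5:* For each $k\ge1$ there are probability measures $\nu_0$ on $(0,1]$ and $\nu_1$ on $[-1,1]$ with the same first $k$ moments and with $\nu_1(\{-1/(3k^2)\})\ge2/5$.

*Proof:* Let $y_j=\cos(j\pi/k)$ for $0\le j\le k$, and let $y^*=1+2/k^2$. Lagrange interpolation gives weights $\ell_j$, of sign $(-1)^j$, such that $f(y^*)=\sum_j\ell_jf(y_j)$ for all polynomials $f$ of degree at most $k$. Taking $f=1$, and then the Chebyshev polynomial $\mathsf T_k$, gives

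$$\sum_j\ell_j=1,\qquad\sum_j|\ell_j|=\mathsf T_k(y^*)\le\mathsf T_k(\cosh(2/k))=\cosh2<4.$$

The measures $\sum_j\ell_j^+\delta_{y_j}$ and $\delta_{y^*}+\sum_j\ell_j^-\delta_{y_j}$ thus have equal moments of orders $0,\dots,k$, and their mass is below $5/2$. Normalize them and apply the map $y\mapsto(1+k^{-2}-y)/3$. ■

*Geometry.* Let $\omega\in\{0,\bar p\}$, so that (14) holds. Put

$$\gamma=\min\{L\eta/4,\ \mu_0/2,\ (1-\mu_0)/2\},\qquad x^\circ=(\eta,\dots,\eta),\qquad \mu(x^\circ)=\mu_0+\gamma.$$

For $i\ge1$, let $w_i=4^{-i}\eta$ and $B_i=[w_i,2w_i]^d$. On the contexts used in $B_i$, we will keep $\mu$ $L$-Lipschitz with

$$|\mu-\mu_0|\le\min\{\gamma,Lw_i/4\}.\tag{15}$$

The cube $B_i$ is at distance at least $w_i/2$ from all later cubes, and at least $\eta/2$ from $x^\circ$. So $\mu$ is $L$-Lipschitz on all the contexts together.

*Claim.* Fix $i$ and a steady instance on $T_{i-1}$ periods that obeys these rules and uses only $x^\circ$ and $B_1,\dots,B_{i-1}$. For every sufficiently large $T$ and every algorithm, it can be extended to $T$ periods, using $B_i$ and $x^\circ$, so that one of the following holds:

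- the extension is steady and $X(T)\ge cT$, with $c$ independent of $i$;
- $R(T)\ge c_iT^\alpha/\log^2T$, with $c_i>0$ independent of $T$.

Part (a) is the case $i=1$, $T_0=0$. For part (b), apply the claim successively, choosing each $T_i$ so large that the assumed regret bound excludes the second alternative. Later extensions do not change the law of earlier periods. The result is one steady instance with $X(T_i)\ge cT_i$ for all $i$. It remains to prove the claim.

*Construction.* Set

$$k=\lceil\log T\rceil+3,\quad\epsilon=c_0(k/T)^{1/(d+2)},\quad K=\lceil(Lw_i/2\epsilon)^d\rceil,\quad n_0=\lfloor T/(4K)\rfloor,\quad n=Kn_0.$$

Let $v=\mu_0(1-\mu_0)$. Since $n_0\epsilon^2\le c_0^{d+2}(2/(Lw_i))^dk$, we can choose $c_0$, depending on $i$ but not on $T$, so that $\beta=n_0\epsilon^2/v\le e^{-3}k$. For large $T$, we have $T\ge2T_{i-1}$ and $T/8\le n\le T/4$, and $\epsilon$ is below the bound in (15).

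Choose $K$ points of a grid of spacing $2\epsilon/L$ in $B_i$. After the first $T_{i-1}$ periods come $n$ pairs of periods. Each pair is a test period at a grid point followed by a period at $x^\circ$, and each grid point is used $n_0$ times. The remaining periods are at $x^\circ$.

Under prior $b\in\{0,1\}$, set $\mu(z)=\mu_0+\epsilon\tau_z$ with the $\tau_z$ drawn independently from $\nu_b$. By (14), prior 0 produces only steady instances.

*The priors are indistinguishable.* Fix a grid point, and let $Z_1,\dots,Z_{n_0}$ indicate the high net loads there. Under the reference value $\mu=\mu_0$, the products of distinct variables $\xi_s=(Z_s-\mu_0)/\sqrt v$ are orthonormal. The likelihood ratio of the parameter $\tau$ to the reference is $\prod_s(1+\epsilon\tau\xi_s/\sqrt v)$.

Expand this product and integrate against $\nu_1-\nu_0$. The terms of degree at most $k$ cancel, and higher moments differ by at most 2. The squared $L^2$ norm of the result is thus at most

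$$4\sum_{j>k}\binom{n_0}j\Big(\frac{\epsilon^2}v\Big)^j\le4\sum_{j>k}\Big(\frac{e\beta}j\Big)^j\le4\sum_{j>k}e^{-2j}\le e^{-2k}.$$

The total variation distance at one grid point is therefore at most $e^{-k}/2$. Over all $K\le T$ independent points it is at most $Ke^{-k}/2<1/20$. The net loads do not depend on the actions, so the same bound holds for the laws of the learner's schedule.

*The two alternatives.* Let $A$ count the test periods in which the unit is on and has already been on for the preceding $MUT$ periods. Let $N_{su}$ count the starts up to $T$, and let $N_{off}$ count the off periods at $x^\circ$.

A test period with the unit off is followed by a start or by an off period at $x^\circ$. Any other test period not counted in $A$ lies among the first $MUT$ periods of a run that began with a start. Hence

$$n-A\le N_{off}+(MUT+1)N_{su}.$$

Suppose first that $A<0.9n$ with probability at least $1/2$ under prior 0. On a steady instance every period has nonnegative excess cost. A start contributes at least $S$, and an off period at $x^\circ$ contributes $\lambda\bar p\gamma$. Some steady instance therefore has

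$$X(T)\ge\frac n{20}\min\Big\{\lambda\bar p\gamma,\frac S{MUT+1}\Big\}\ge cT.$$

Otherwise, $A\ge0.9n$ with probability at least $0.45$ under prior 1. Since $K\to\infty$, Lemma 5 and Chebyshev's inequality show that, for large $T$, at least a third of the grid points have $\tau_z=-1/(3k^2)$ with probability at least $0.95$.

Both events hold with probability at least $0.4$. In that case, at least $n/3-n/10\ge n/5$ of the periods counted in $A$ occur at such points. Stopping is feasible in these periods, so (14) gives $r_t\ge\lambda\underline p\epsilon/(3k^2)$ in each. Some instance therefore has

$$R(T)\ge0.4\cdot\frac n5\cdot\frac{\lambda\underline p\epsilon}{3k^2}\ge c_i\frac{T^\alpha}{\log^2T}.$$

This proves the claim. ■

## Appendix F: Proof of Proposition 1

The cautious rule uses the same estimator as ES-CLUC, so Appendix A and (13) apply. Only cubes with $4^l\le T$ can supply data, and there are at most $2T^{d/2}$ of them. By (7) and a union bound, with probability at least $1-4/T$ we have $e_t\le\bar e_t$ for all $t\le T$. The complementary event contributes at most a constant to $R(T)$ and $X(T)$.

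On the good event, (11) gives $r_t\le2\lambda Q\bar e_t$. At most $2^{d+2}2^{l(d+2)}$ periods have $l_t=l$. With $b=T^{-1/(d+2)}$, it follows that

$$\sum_{t=2}^T2^{-l_t}\le Tb+2^{d+3}b^{-(d+1)}\le CT^\alpha.$$

This proves the regret bound.

Now let the instance be steady, and suppose that $u_{t-1}=u_0$. Every switching action has strictly greater true cost than the best action with commitment $u_0$. On the good event, (11) shows that it also has strictly greater penalized estimated cost. By induction, the rule never switches. Its excess cost in period $t$ then equals $r_t$, which is at most $\kappa e_t^2$ by the argument for (12). The bound (13) completes the proof. ■
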